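# Query Learning of Residual Symbolic Automata without Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Chubachi, Hendrian, Yoshinaka and Shinohara showed that reduced residual symbolic finite automata are learnable from a minimally adequate teacher, provided that the predicates of the underlying effective Boolean algebra are. Their learner asks $O(n^4\mathcal E)$ equivalence queries and $O(n^6m(\mathcal E+\mathcal M))$ membership queries. Here $n$ is the number of residual languages of the target, $m$ is the length of the longest counterexample, and $\mathcal E,\mathcal M$ bound the queries of the predicate learner. We give a short proof of this result under the same assumptions, using a different learner. It attaches one predicate learner to each cell of an observation table and never restarts any of them. The bounds improve to $n^2\mathcal E$ equivalence queries and $O(n^2\mathcal M+n^2\mathcal E(n+\log m))$ membership queries.

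**Keywords:** query learning; symbolic automata; residual automata.

## 1 Introduction

Angluin [1] showed how to learn deterministic finite automata from a *minimally adequate teacher* (MAT), who answers membership queries (MQs) and equivalence queries (EQs). Bollig et al. [3] did the same for the residual automata of Denis et al. [6]. For large or infinite alphabets, Argyros and D'Antoni [2] gave the algorithm MAT\*, which learns deterministic symbolic automata by acting as a teacher for instances of a predicate learner $\Lambda$. Chubachi et al. [4] combined these approaches to learn reduced residual symbolic automata, and refined the MQ bound in their full paper [5].

In [2, 4, 5], an instance of $\Lambda$ learns the label of an edge between two hypothesis states. The set it has to learn changes as states and suffixes are discovered, so instances must be restarted. Separately learned labels also need not fit together. The learner of [4, 5] therefore tests and repairs three conditions on its hypothesis. Its analysis must show that the repairs make progress and that the conditions force the output to be reduced.

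We instead use one instance for each prefix $u$ and suffix $v$ in the observation table, and let it learn
$$D_{u,v}=\{\,a \mid uav\in L_*\,\},$$
where $L_*$ is the target language. This set does not depend on the rest of the table, so no restart is needed. The instances jointly predict the row of $ua$, which defines a deterministic hypothesis. Each counterexample either corrects one instance or yields a new row, and the only invariant of the table is that its rows are distinct. The residual automaton is constructed once, at the end.

Theorem 1 of [4] is phrased for the algorithm proposed there. We prove its learnability claim with the same teacher, predicate learner, parameters and output requirement, and with smaller bounds. We do not reanalyze that algorithm.

Apart from the assignment of instances to cells, which we have not seen in earlier work, the ingredients are known. The simulation of a teacher for $\Lambda$ comes from [2]. Tables with distinct rows and binary search on counterexamples come from Rivest and Schapire [8]. The final construction is the canonical residual automaton of [6]. Over finite alphabets, Kasprzik [7] already proposed learning a deterministic automaton first and a residual one afterwards. We prove everything that we use.

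## 2 Preliminaries

### 2.1 Symbolic and Residual Automata

An *effective Boolean algebra* $\mathcal A$ has an alphabet $\mathfrak D$ and a set $\Psi$ of predicates, effectively closed under the Boolean connectives. Each $\varphi\in\Psi$ denotes a set $[\![\varphi]\!]\subseteq\mathfrak D$. One can evaluate a predicate on a letter, decide whether its denotation is empty, and find an element if it is not.

A *symbolic finite automaton* (SFA) is a tuple $(\mathcal A,Q,Q_0,F,\Delta)$ with a finite state set $Q$, initial states $Q_0$, final states $F$, and a finite set of edges $\Delta\subseteq Q\times\Psi\times Q$. An edge $(q,\varphi,q')$ can be taken on any letter of $[\![\varphi]\!]$. We write $L_q$ for the set of words accepted from $q$. An SFA is *deterministic* if it has one initial state and each state $q$ has exactly one successor $\delta(q,a)$ on each letter $a$.

Fix a target $L_*$ accepted by some SFA over $\mathcal A$. Its *residuals* are the languages $u^{-1}L_*=\{v\mid uv\in L_*\}$ for $u\in\mathfrak D^*$. They form a set $Res(L_*)$, which is finite because $u^{-1}L_*$ depends only on the set of states reached by $u$. A residual is *prime* if it is not the union of the residuals strictly included in it. A *reduced residual SFA* (reduced RSFA) for $L_*$ is an SFA accepting $L_*$ in which $q\mapsto L_q$ is a bijection from the states onto the prime residuals.

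### 2.2 Queries and Parameters

An MQ on $w$ returns $\mathrm{MQ}(w)=+$ if $w\in L_*$ and $-$ otherwise. An EQ on an SFA returns "yes" if the SFA accepts exactly $L_*$, and otherwise a word on which it errs. Let $n=|Res(L_*)|$, and let $m\ge1$ bound the lengths of the counterexamples.

As in [4], we assume a MAT learner $\Lambda$ for $\Psi$. Suppose that $D\subseteq\mathfrak D$ is denoted by a predicate and that the queries of $\Lambda$ are answered correctly for $D$. Then $\Lambda$ ends with an EQ that is answered "yes", after at most $\mathcal C_{\rm MQ}(D)$ MQs and at most $\mathcal C_{\rm EQ}(D)$ EQs, the last one included.

We use the parameters of [4]. For $L\in Res(L_*)$, put
$$\Gamma_L=\bigl\{\{a\in\mathfrak D\mid L'\subseteq a^{-1}L\}\bigm| L'\in Res(L_*)\bigr\},$$
and let
$$\Phi=\Bigl\{\,\bigcup S\Bigm| S\subseteq\Gamma_L,\ L\in Res(L_*)\Bigr\},\qquad
\mathcal E=\max_{D\in\Phi}\mathcal C_{\rm EQ}(D),\qquad
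\mathcal M=\max_{D\in\Phi}\mathcal C_{\rm MQ}(D).$$
Letters satisfying the same edge labels of an SFA for $L_*$ belong to the same members of $\Phi$. Hence every member of $\Phi$ is denoted by a Boolean combination of these labels, and the maxima are well defined. Note that $\mathcal E\ge1$.

## 3 Learning Algorithm

The learner keeps finite sets of words $U$ and $V$, both containing $\epsilon$, and an observation table recording $\mathrm{MQ}(uv)$ for $(u,v)\in U\times V$. For any word $x$, let
$$\mathrm{row}(x)=\{v\in V\mid xv\in L_*\}.$$
The words in $U$ will always have pairwise distinct rows (Lemma 2).

**Predicate learners.** Each pair $(u,v)\in U\times V$ has an instance $\Lambda^{(u,v)}$ of $\Lambda$. Its MQ on a letter $a$ is answered by $\mathrm{MQ}(uav)$. When it asks an EQ, we store the proposed predicate as $\varphi_{u,v}$ and suspend the instance. The stored predicates give a prediction of $\mathrm{row}(ua)$:
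$$\mathrm{guess}(u,a)=\{v\in V\mid a\in[\![\varphi_{u,v}]\!]\}.$$

**Hypothesis.** The hypothesis $\mathcal H$ has states $U$, initial state $\epsilon$, final states $F=U\cap L_*$, and transitions
$$\delta(u,a)=\begin{cases}x&\text{if }x\in U\text{ and }\mathrm{row}(x)=\mathrm{guess}(u,a),\\ \epsilon&\text{if there is no such }x.\end{cases}$$
This is a deterministic SFA. The edge from $u$ to $x\ne\epsilon$ has the label
$$\psi_{u,x}=\bigwedge_{v\in\mathrm{row}(x)}\varphi_{u,v}\ \wedge\bigwedge_{v\in V\setminus\mathrm{row}(x)}\neg\varphi_{u,v},$$
and the edge from $u$ to $\epsilon$ has the label $\psi_{u,\epsilon}=\neg\bigvee_{x\neq\epsilon}\psi_{u,x}$.

**Counterexamples.** Let $w=a_1\cdots a_k$ be a counterexample to $\mathcal H$. For $0\le i\le k$, let $u_i$ be the state reached on $a_1\cdots a_i$, and put $b_i=\mathrm{MQ}(u_ia_{i+1}\cdots a_k)$. Then $b_0$ is the correct verdict on $w$, while $b_k$ is the verdict of $\mathcal H$. So $b_0\neq b_k$, and both values are known without a query.

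Binary search finds an $i$ with $b_{i-1}\ne b_i$ using at most $\lceil\log_2m\rceil$ MQs. Setting $u=u_{i-1}$, $a=a_i$ and $s=a_{i+1}\cdots a_k$, we obtain
$$\mathrm{MQ}(uas)\neq\mathrm{MQ}(\delta(u,a)\,s).\tag{1}$$

**Output.** Suppose that $\mathcal H$ passes an EQ. From now on, $L_u$ denotes the language of the state $u$ in $\mathcal H$. Let
$$P=\Bigl\{p\in U\Bigm| L_p\ne\bigcup\{L_x\mid x\in U,\ L_x\subsetneq L_p\}\Bigr\}.$$
The output $\mathcal R$ has states $P$, initial states $\{p\in P\mid L_p\subseteq L_*\}$, and final states $P\cap F$. Its edge from $p$ to $p'$ has the label $\bigvee\{\psi_{p,x}\mid x\in U,\ L_{p'}\subseteq L_x\}$. Since $L_{\delta(p,a)}=a^{-1}L_p$,
$$\mathcal R\text{ can move from }p\text{ to }p'\text{ on }a\iff L_{p'}\subseteq a^{-1}L_p.\tag{2}$$

**Algorithm 1.** Set $U=V=\{\epsilon\}$ and repeat the following steps.

1. For each new pair $(u,v)\in U\times V$, ask $\mathrm{MQ}(uv)$, start $\Lambda^{(u,v)}$, and run it until its first EQ.
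2. Ask an EQ on $\mathcal H$. If the answer is "yes", return $\mathcal R$.
3. From the counterexample, find $u,a,s$ satisfying (1). Compute $\mathrm{row}(ua)$ with $|V|$ MQs.
4. If $\mathrm{row}(ua)\ne\mathrm{guess}(u,a)$, choose $v$ in their symmetric difference. Give $a$ to $\Lambda^{(u,v)}$ as a counterexample, and run that instance until its next EQ.
5. If instead $\mathrm{row}(ua)=\mathrm{guess}(u,a)$, add $ua$ to $U$ and $s$ to $V$.

## 4 Correctness and Termination

**Lemma 1.** *Each instance $\Lambda^{(u,v)}$ asks at most $\mathcal M$ MQs and receives at most $\mathcal E-1$ counterexamples during the whole run.*

*Proof.* Let $L=u^{-1}L_*$. We claim that
$$D_{u,v}=\{a\mid v\in a^{-1}L\}=\bigcup_{L'\in Res(L_*),\ v\in L'}\{a\mid L'\subseteq a^{-1}L\}.$$
Indeed, $v\in L'\subseteq a^{-1}L$ implies $v\in a^{-1}L$, and for the converse we take $L'=a^{-1}L$. Thus $D_{u,v}\in\Phi$.

The MQs of the instance are answered correctly for $D_{u,v}$. A letter given to it in Step 4 lies in exactly one of $D_{u,v}$ and $[\![\varphi_{u,v}]\!]$, so it is a correct counterexample. The instance therefore performs an initial part of a run of $\Lambda$ on $D_{u,v}$. Such a run has at most $\mathcal M$ MQs and at most $\mathcal E$ EQs, the last of which receives no counterexample. ∎

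**Lemma 2.** *The words in $U$ always have distinct rows, and each execution of Step 5 enlarges $U$. Consequently $|V|\le|U|\le n$.*

*Proof.* Initially $U$ has one word. Enlarging $V$ keeps distinct rows distinct, so it suffices to show that Step 5 leaves $ua$ with a row different from that of every old word $x\in U$.

Suppose that $\mathrm{row}(x)=\mathrm{row}(ua)$ before the step. Then $\mathrm{row}(x)=\mathrm{guess}(u,a)$, so $\delta(u,a)=x$. By (1), the suffix $s$ separates $x$ from $ua$, as required. In particular, $ua$ is a new word.

Words with distinct rows have distinct residuals, so $|U|\le n$. Finally, $V$ gains at most one word when $U$ gains one, and is unchanged otherwise. ∎

**Lemma 3.** *If $\mathcal H$ passes an EQ, then $\mathcal R$ is a reduced RSFA for $L_*$, and it is computable from $\mathcal H$ without queries.*

*Proof.* Since $\mathcal H$ is deterministic and accepts $L_*$, the state reached on a word $x$ accepts $x^{-1}L_*$. All $n$ residuals thus occur among the languages $L_u$. As $|U|\le n$, the map $u\mapsto L_u$ is a bijection from $U$ onto $Res(L_*)$. It maps $P$ onto the primes.

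Let $K$ be a residual and $w\in K$. Among the residuals included in $K$ that contain $w$, an inclusion-minimal one is prime, because no smaller residual contains $w$. Hence
$$K=\bigcup\{L_p\mid p\in P,\ L_p\subseteq K\}.\tag{3}$$

We show by induction on $|w|$ that, for every $p\in P$, the automaton $\mathcal R$ accepts $w$ from $p$ exactly when $w\in L_p$. For $w=\epsilon$, both statements say that $p\in F$. Let $w=aw'$. By (3) with $K=a^{-1}L_p$, we have $w\in L_p$ exactly when $w'\in L_{p'}\subseteq a^{-1}L_p$ for some $p'\in P$. By (2) and the induction hypothesis, this says that $\mathcal R$ accepts $w$ from $p$.

Now (3) with $K=L_*$ shows that $\mathcal R$ accepts $L_*$. So $\mathcal R$ is a reduced RSFA.

To construct $\mathcal R$, it suffices to decide inclusions of the form $L_u\subseteq\bigcup_{x\in S}L_x$ with $S\subseteq U$. Choose one letter from each nonempty atom of the finite Boolean algebra generated by the edge labels of $\mathcal H$. Letters in the same atom act identically in $\mathcal H$, so the inclusions can be tested over the chosen letters. They are then inclusions between regular languages over a finite alphabet, which are decidable. ∎

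**Theorem 1.** *Let $L_*$ be accepted by an SFA over an effective Boolean algebra with a MAT learner $\Lambda$, and let $n,m,\mathcal E,\mathcal M$ be as in Section 2.2. Algorithm 1 returns a reduced RSFA for $L_*$ after at most $n^2\mathcal E$ EQs and at most*
$$n^2(\mathcal M+1)+n^2\mathcal E\,\bigl(n+\lceil\log_2m\rceil\bigr)$$
*MQs. In particular, it asks $O(n^4\mathcal E)$ EQs and $O(n^6m(\mathcal E+\mathcal M))$ MQs.*

*Proof.* By Lemma 2, at most $n^2$ instances are ever started, and Step 5 is executed at most $n-1$ times. By Lemma 1, every instance that is started or resumed reaches an EQ, and Step 4 is executed at most $n^2(\mathcal E-1)$ times. Each failed EQ leads to one of these two steps. The algorithm therefore stops after at most
$$n^2(\mathcal E-1)+(n-1)+1\le n^2\mathcal E$$
EQs. Its output is correct by Lemma 3.

The table takes at most $n^2$ MQs, and the instances take at most $n^2\mathcal M$. Step 3 takes at most $n+\lceil\log_2m\rceil$ MQs per counterexample. Adding these gives the stated bound. ∎

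Table 1 compares the bounds. The primed parameters $\mathcal E',\mathcal M'$ are maxima over the family $\Phi'$ obtained by replacing $L'\subseteq a^{-1}L$ with $L'=a^{-1}L$ in the definition of $\Gamma_L$. Each member of $\Gamma_L$ is a union of sets of this second kind. Hence $\Phi\subseteq\Phi'$, so $\mathcal E\le\mathcal E'$ and $\mathcal M\le\mathcal M'$, and Theorem 1 also gives the bounds of [5].

**Table 1: Upper bounds on the numbers of queries.** The first row is quoted from [4].

| Learner | Output | EQs | MQs |
|---|---|---|---|
| MAT\* [2] | deterministic SFA | $O(n^3\mathcal E')$ | $O(n^4\mathcal M'+n^4\mathcal E'\log m)$ |
| Chubachi et al. [4] | reduced RSFA | $O(n^4\mathcal E)$ | $O(n^6m(\mathcal E+\mathcal M))$ |
| Chubachi et al. [5] | reduced RSFA | $O(n^4\mathcal E')$ | $O(n^6(\mathcal E'+\mathcal M')+n^5\mathcal E'\log m)$ |
| Algorithm 1 | reduced RSFA | $n^2\mathcal E$ | $O(n^2\mathcal M+n^2\mathcal E(n+\log m))$ |

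The two families can be far apart. Let $L_*$ consist of the two-letter words $ab$ over $\{1,\dots,k\}$ with $b\le a$. Then $\Phi$ contains only initial and final segments of the alphabet, whereas $\Phi'$ contains every subset. For this reason, the bounds of [4] do not follow by converting the output of MAT\* and quoting its analysis.

## 5 Concluding Remarks

Theorem 1, like the theorem of [4], counts only queries. The inclusion tests in Lemma 3 may take exponential time. They can be avoided at the cost of a few more EQs, as follows. This variant is not needed for Theorem 1.

**Proposition 1.** *Under the assumptions of Theorem 1, a variant of Algorithm 1 with at most $n+1$ additional EQs and no additional MQs runs in time polynomial in $n,m,\mathcal E,\mathcal M$. Here each operation of $\mathcal A$ counts as one step, and the internal computation of $\Lambda$ is not counted.*

*Proof.* Words in $U$ have length less than $n$, and words in $V$ have length at most $m$. Thus only the construction of $\mathcal R$ needs attention. Pairwise inclusions $L_u\subseteq L_x$ can be decided in polynomial time by reachability in the product of $\mathcal H$ with itself. From them we can build, for any given $S\subseteq P$, the restriction $\mathcal R_S$ of $\mathcal R$ to the states in $S$.

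Call $p\in U$ *minimal for* a word $s$ if $L_p$ is inclusion-minimal among the residuals containing $s$. The states minimal for $s$ are found by running $\mathcal H$ on $s$ from every state. Moreover, $P$ consists exactly of the states that are minimal for some word.

Start with $S=\emptyset$ and repeatedly ask an EQ on $\mathcal R_S$. A counterexample $w=a_1\cdots a_k$ must belong to $L_*$, since $\mathcal R_S$ is a restriction of $\mathcal R$. Add to $S$ every state that is minimal for some suffix of $w$.

The new $\mathcal R_S$ accepts $w$. To see this, choose $p_0$ minimal for $w$ with $L_{p_0}\subseteq L_*$. Then successively choose $p_i$ minimal for $a_{i+1}\cdots a_k$ with $L_{p_i}\subseteq a_i^{-1}L_{p_{i-1}}$. By (2), these states form an accepting run. Hence $S$ has grown, and at most $n$ of these EQs fail.

Suppose that $\mathcal R_S$ passes an EQ, and let $p\in P$. Choose $x$ with $L_p=x^{-1}L_*$, and a word $s$ for which $p$ is minimal. An accepting run of $\mathcal R_S$ on $xs$ is in some state $p'\in S$ after reading $x$. This is also a run of $\mathcal R$, so Lemma 3 and its proof give $s\in L_{p'}\subseteq x^{-1}L_*=L_p$. Minimality yields $p'=p$. Therefore $S=P$ and $\mathcal R_S=\mathcal R$. ∎

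Our learner always discovers all $n$ residuals, even when few of them are prime. The improvement concerns worst-case bounds, and we make no claim about the practical savings from nondeterministic hypotheses reported in [3, 5].
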